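# Exponential and PSPACE Lower Bounds for Searching inside Concept Intents of Sequence Motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dichotomic search of Ferré and King returns arbitrary representants of concepts. These authors prove that the intent of a concept is convex for subsumption, and suggest looking for a better representant afterwards by moving inside the intent. We determine the worst-case cost of this post-processing when a move may be any generalization or specialization. For motifs with flexible gaps, three sequences over two letters suffice for three results. Every non-empty convex family of subsets of a finite set is isomorphic to an intent. An intent can be a path of length $2^{\Omega(m)}$, where $m$ is the total length of the two positive sequences and the negative one has length $O(m^3)$. Deciding whether such moves can shorten a representant is PSPACE-complete. For plain subsequences over an unbounded alphabet, three sequences can force a number of moves exponential in their total length. With four, reaching a short representant is PSPACE-complete, although a shortest one can be computed from scratch in polynomial time. In both logics, finite distances are at most $2^{O(m)}$, and two moves always suffice with two sequences.

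**Keywords:** Formal concept analysis, version spaces, sequence motifs, flexible gaps, post-processing, reconfiguration, lower bounds.

## 1. Introduction

A dataset partitions a logical search space into *intents*, which are the classes of formulas covering the same objects. Ferré and King [6] designed a search that aims at one formula per intent, without controlling which. Their Theorem 3.1 shows that intents are convex: a formula lying between two representants of a concept represents it too. From this they argue informally that an intent is a narrow region of the search space. They propose to reach a preferred representant from the one found without leaving this region [6, Section 3.2], and list post-processing among their open issues [6, Section 7].

We ask how far that theorem can be strengthened for sequence motifs, the formulas used in their experiments. One might hope that intents are connected, that their components have small diameter, or that a short representant is easy to reach whenever it is reachable. Section 2 makes these questions precise, discusses earlier work and gives upper bounds. We allow arbitrarily large leaps in both directions, so our distance bounds apply to every refinement operator.

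Section 3 treats motifs with flexible gaps, in contexts of three binary sequences. It first proves a converse of the convexity theorem for finite Boolean lattices. It then shows that shortening a representant can take exponentially many leaps, and that deciding whether this is possible is PSPACE-complete. None of this can happen with two objects, with one letter, or without gaps.

One may suspect that this merely reflects the difficulty of finding motifs with gaps. Section 4 therefore turns to plain subsequences, for which a shortest representant is computable in polynomial time when the number of objects is fixed. Over an unbounded alphabet, we obtain distance $3^d$ with three sequences of length $O(d)$, and PSPACE-completeness with four sequences. Sections 5 and 6 discuss the limits of these results and conclude.

## 2. Intents as Search Spaces

We fix two logics, define the search inside an intent, and bound its cost from above.

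### 2.1. Two Logics of Sequences

As in [6], $f\sqsubseteq f'$ means that $f'$ is more general than $f$. A formula $f$ *covers* a sequence $d$ if $d\sqsubseteq f$.

**Definition 2.1. (motifs with flexible gaps)**
Fix a maximal gap $g\in\mathbb N\cup\{\infty\}$. A formula of $\mathrm{Seq}_g$ is a motif
$$\alpha_1\,\mathtt x(l_1,h_1)\,\alpha_2\cdots \mathtt x(l_{k-1},h_{k-1})\,\alpha_k\qquad(k\ge0),$$
whose *elements* $\alpha_i$ are letters, with $l_i\in\mathbb N$ and $l_i\le h_i\le g$. A sequence is a motif whose gaps are all $\mathtt x(0,0)$.

We have $f\sqsubseteq f'$ when $f'$ results from $f$ by deleting elements and widening gaps. Precisely, the elements of $f'$ are mapped in order to equal elements of $f$. If two consecutive ones are mapped to positions $p<q$, their gap in $f'$ must contain the interval
$$\Big[\,q-p-1+\sum_{p\le i<q}l_i,\ \ q-p-1+\sum_{p\le i<q}h_i\Big].$$

An *instance* of a motif is obtained by filling each gap with a permitted number of arbitrary letters. A motif covers a sequence iff one of its instances is a factor (a contiguous part) of that sequence. Subsumption between two motifs is not spelled out in [6], and Section 3.3 explains why our lower bounds do not depend on the syntactic choice made here.

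**Definition 2.2. (plain subsequences)**
The formulas of $\mathrm{Sub}$ are words. We write $f\preceq d$ if $f$ is a subsequence of $d$, and set $d\sqsubseteq f$ iff $f\preceq d$.

### 2.2. Walks in an Intent

A *context* is a finite set of objects, each described by a sequence. The *extent* of a formula is the set of objects it covers. The formulas with a given non-empty extent form an *intent*, and are its *representants*. The objects of the extent are *positive*, and the others are *negative*.

**Definition 2.3. (walk and distance)**
A *walk* of $T$ *leaps* is a sequence $f_0,\dots,f_T$ of formulas of one intent such that $f_{t-1}\sqsubseteq f_t$ or $f_t\sqsubseteq f_{t-1}$ for each $t$. Two formulas are *linked* if a walk joins them. Their *distance* is the least number of leaps of such a walk.

Post-processing gives rise to two decision problems, whose input includes the context.

- **Linking:** are two given representants linked?
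- **Shortening:** given a representant $f$ and an integer $k$, is $f$ linked to a formula with at most $k$ elements?

### 2.3. Discussion on Earlier Work

An intent is a version space in the sense of Mitchell [13], and the convexity of version spaces is classical [8]. Known obstacles include the exponential size of their boundary sets [9] and the difficulty of deciding whether they are empty [11]. For sequences, counting the fitting queries is #P-complete even with two positive examples [15]. Maximal common subsequences of arbitrarily many strings cannot be listed in output-polynomial time unless P = NP, but they can be listed with polynomial delay for a fixed number of strings [3]. These results concern existence, number and enumeration. We know of no earlier bounds on distances or reachability inside intents of sequence motifs.

Our questions belong to combinatorial reconfiguration. Solution graphs of Boolean formulas can have exponential diameter and PSPACE-complete reachability [7]. Problems whose solutions are easy to find can also be hard to reconfigure [4]. The result closest to Section 4 is a positive one: reachability between longest increasing subsequences is decidable in polynomial time [1].

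We borrow three ideas. One is the reflected Gray code. Another is to pack many forbidden configurations into one string, as in the hardness proofs for gap-constrained subsequences of [5]. The third is to force repeated traversals of a nested gadget, as done for shortest paths in [12].

Our reductions start from the configuration-to-edge problem of Hearn and Demaine [10, Theorem 5]. There, the edges of a graph of degree three are reversed one at a time, subject to a constraint at each vertex, with the aim of reversing a specified edge. Taking one Boolean variable per edge, and writing each vertex constraint as clauses, gives the following form.

**Theorem 2.1. (Hearn and Demaine)**
The following problem is PSPACE-complete. The input is a CNF formula $\varphi$ on $n$ variables, each sharing clauses with at most four others, and a solution $\sigma$ with $\sigma_1=0$. The question is whether a solution $\tau$ with $\tau_1=1$ can be reached from $\sigma$ through solutions, flipping one variable at a time.

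### 2.4. Upper Bounds

**Theorem 2.2. (upper bounds)**
Consider an intent of $\mathrm{Seq}_g$ or $\mathrm{Sub}$ whose positive sequences have total length $m$.

1. Linked representants are at distance less than $3\cdot2^m$.
2. If the context has at most two objects, or uses one letter, any two representants are at distance at most 2.
3. In $\mathrm{Seq}_0$, the intent has at most $m^2+1$ formulas.

Moreover, Linking and Shortening are in PSPACE for each of these logics.

**Proof:**
(1) For a representant $f$, choose an occurrence in each positive sequence. Let $\mu(f)$ have the elements of $f$, each gap being the smallest interval containing the lengths it takes in these occurrences. In $\mathrm{Sub}$, let $\mu(f)=f$. Then $\mu(f)$ covers the positives and $\mu(f)\sqsubseteq f$, so $\mu(f)$ is a representant. It is determined by a subset of the $m$ positions. Formulas with the same image are at distance at most 2, so each image occurs at most three times along a shortest walk.

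(2) If there is no negative object, the empty motif is a greatest representant. Otherwise, under either assumption, the shortest positive sequence covers all positives. It is more specific than every representant, so it is a least representant.

(3) Every representant is a factor of a positive sequence.

Finally, let $M$ be the greatest length of a sequence. A representant has at most $M$ elements, and its gaps have lower bounds at most $M$. If $g=\infty$, replace every upper bound above $M$ by $\infty$. This generalizes the formula, keeps its extent, and preserves subsumption. So only walks through formulas of polynomial size are needed. They can be guessed one leap at a time, and Savitch's theorem [14] applies. □

## 3. Motifs with Flexible Gaps

Throughout this section the logic is $\mathrm{Seq}_g$ for any $1\le g\le\infty$, and all sequences are over $\{a,b\}$. We show that one positive and one negative sequence can confine the search to any prescribed down-set of a Boolean lattice. The second positive sequence then cuts this set from below.

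### 3.1. Confining the Search

For $n\ge1$, let $N=4n+4$ and
$$v=aaaa\,ba\,(baba)^n\,ba,\qquad u=aaaa\,ba\,(baaba)^n\,ba .$$
Number the letters of $v$ from $-3$ to $N$. *Gap $j$* is the place between letters $j-1$ and $j$. The *runs* of a word are its maximal factors made of one repeated letter, and are numbered from 0. Thus $v$ has $N+1$ runs: run 0 is $aaaa$, and run $j\ge1$ is letter $j$. Let
$$J=\{4i,\ 4i+1\mid 1\le i\le n\}.$$
Call run $j$ *fixed* if $j\in\{1,N-1\}$ or $j\equiv2\pmod 4$. Every gap $j\ge1$ outside $J$ is adjacent to a fixed run.

For $S\subseteq J$, let $M(S)$ be the motif whose elements spell $v$, with $\mathtt x(0,1)$ in the gaps of $S$ and $\mathtt x(0,0)$ elsewhere. Let $W(S)$ be the word $v$ with one $b$ inserted in each gap of $S$. The *join* of a list of words, called its *blocks*, is their concatenation with $bbb$ as separator.

**Lemma 3.1. (instances)**
Let $S,T\subseteq J$.

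1. Every instance of $M(S)$ starts with $aaaa$, ends with $a$, has $N+1$ runs, and contains no $bbb$. Its fixed runs have length 1.
2. $M(S)$ covers $W(T)$ iff $T\subseteq S$.
3. $M(S)$ covers $u$ iff $S$ meets every pair $\{4i,4i+1\}$.
4. $M(S)$ covers a join iff it covers one of its blocks.

**Proof:**
Let $\beta\in\{0,1\}$. A letter placed in gap $4i+\beta$ lengthens run $4i$ if it is $a$, and run $4i-1+2\beta$ if it is $b$. This gives (1).

If a word with $N+1$ runs has an instance as a factor, the two words have the same runs $1,\dots,N-1$. So covering $W(T)$ requires a letter in each gap of $T$, and covering $u$ requires a letter in one gap of each pair. Under these conditions the words are themselves instances. This gives (2) and (3).

An instance starts and ends with $a$ and cannot contain a separator, which gives (4). □

Let $\mathcal F$ be a family of subsets of $J$. We say that $S$ *avoids* $\mathcal F$ if it contains no member of $\mathcal F$. Let $D$ be $\emptyset$ or $\{4\}$. The negative sequence $w(D,\mathcal F)$ is the join of the following blocks.

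- **(B1)** For each $F\in\mathcal F$, the word $W(D\cup F)$.
- **(B2)** For each letter of $v$, the word $W(D)$ with that one letter changed from $a$ to $b$ or from $b$ to $a$.
- **(B3)** For each gap $j$, the word $W(D)$ with a new content for gap $j$. This content is $bb$ if $j\in J$, and $b$ if $j\le0$. Otherwise it is a copy of the letter of an adjacent fixed run.

**Lemma 3.2. (confinement)**
The motifs that cover $v$ and $W(D)$ but not $w(D,\mathcal F)$ are exactly the $M(S)$ such that $D\subseteq S\subseteq J$ and $S$ avoids $\mathcal F$.

**Proof:**
Take such an $S$. By Lemma 3.1, $M(S)$ covers $v$ and $W(D)$, and covers no block (B1).

Consider the block (B2) for letter $j$. If $j\le0$, it contains no $aaaa$. If $j=3$ and $D=\{4\}$, it has $N+1$ runs, and the fixed run 2 has length 2. In all other cases it has fewer than $N+1$ runs.

Consider the block (B3) for gap $j$. If $j\le0$, it contains no $aaaa$. Otherwise it has $N+1$ runs, and one of the runs $1,\dots,N-1$ is either $bbb$ or a fixed run of length 2.

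So no block contains an instance of $M(S)$, and $M(S)$ does not cover the join.

Conversely, let $f$ cover $v$ and $W(D)$ but not the join. It has at most $|v|$ elements. An occurrence of $f$ in $W(D)$ must put an element on every letter coming from $v$, as otherwise it is also an occurrence in a block (B2). Hence the elements of $f$ spell $v$, and each gap permits the length it has in $W(D)$. Since $f$ covers $v$, all lower bounds are 0.

If a gap outside $J$ permitted one letter, or a gap in $J$ permitted two, a block (B3) would be an instance of $f$. Thus $f=M(S)$ with $D\subseteq S\subseteq J$. The blocks (B1) force $S$ to avoid $\mathcal F$. □

**Corollary 3.1.** If $f$ covers $v$, then $f\sqsubseteq M(S)$ iff $f=M(T)$ for some $T\subseteq S$.

**Proof:**
Suppose $f\sqsubseteq M(S)$. As $M(S)$ does not cover $w(\emptyset,\emptyset)$, neither does $f$, so $f=M(T)$ by Lemma 3.2. Then $M(S)$ covers $W(T)$, whence $T\subseteq S$. The converse is a widening of gaps. □

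### 3.2. The Shape of an Intent

A family $\mathcal C$ of sets is *convex* if $S_1\subseteq S\subseteq S_2$ and $S_1,S_2\in\mathcal C$ imply $S\in\mathcal C$.

**Theorem 3.1. (converse of convexity)**
Let $g\ge1$. Every non-empty convex family of subsets of a finite set, ordered by inclusion, is isomorphic to an intent of $\mathrm{Seq}_g$ in a context of three binary sequences.

**Proof:**
Regard the members of the family $\mathcal C$ as subsets of $J$, for $n$ large enough. Let $\mathcal F$ consist of the subsets of $J$ contained in no member of $\mathcal C$. The positives are $v$ and the join of the words $W(S)$ for $S\in\mathcal C$. The negative is $w(\emptyset,\mathcal F)$.

By Lemmas 3.1 and 3.2, the representants are the $M(S)$ such that $S$ contains a member of $\mathcal C$ and is contained in one. By convexity, this means $S\in\mathcal C$. Corollary 3.1 identifies the two orders. □

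For instance, the non-empty faces of a finite simplicial complex form a convex family. An intent can therefore have any number of components, and indeed the homotopy type of any finite complex.

The sequences in this theorem may be long. For quantitative bounds we now use $u$ and $v$ as positives, so that $m=9n+16$. A set $S\subseteq J$ meeting every pair encodes the subcube
$$Q=\{\sigma\in\{0,1\}^n\mid 4i+\sigma_i\in S\text{ for all }i\}.$$
This is an order isomorphism onto the non-empty subcubes. We write $M[Q]$ for $M(S)$, and call $Q$ *allowed* if $S$ avoids $\mathcal F$. Subcubes of an allowed subcube are allowed.

For a single point $\sigma$, Lemma 3.1(3) and Corollary 3.1 show that $M[\sigma]$ is a least general generalization (lgg) of $u$ and $v$. Any complete dichotomic operator [6, Definition 4.4], applied repeatedly to $u$ and $v$ from an empty upper bound, must therefore output it.

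**Theorem 3.2. (an exponential path)**
Let $g\ge1$. For each $n\ge1$ there is a binary sequence $w$ of length $O(n^3)$ with the following property. In the context $\{u,v,w\}$, the intent with extent $\{u,v\}$ has $2^{n+1}-1$ formulas, and its graph of leaps is a path.

**Proof:**
Let $G_n$ be the graph on $\{0,1\}^n$ in which coordinate $i$ may be flipped iff $(\sigma_{i+1},\dots,\sigma_n)=(1,0,\dots,0)$, with no condition for $i=n$. It is a Hamiltonian path from $00\cdots0$ to $10\cdots0$. Indeed, by induction, it consists of two copies of $G_{n-1}$ joined at their ends $10\cdots0$.

Let $\mathcal F_n$ consist of the sets $\{4i,4i+1,4k+\beta\}$ for $i<k\le n$, where $\beta=0$ if $k=i+1$ and $\beta=1$ otherwise. A subcube is allowed iff, whenever coordinate $i$ is free, the later coordinates are fixed to $1,0,\dots,0$. So the allowed subcubes are the vertices and edges of $G_n$.

Take $w=w(\emptyset,\mathcal F_n)$, which has $O(n^2)$ blocks of length $O(n)$. The claim follows from Lemma 3.1(3), Lemma 3.2 and Corollary 3.1. □

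Together with Theorem 2.2, this shows that the largest finite distance is $2^{\Theta(m)}$.

### 3.3. Shortening a Representant

Taking $D=\{4\}$ opens an exit towards the gapless motif $s=aaaababa$.

**Lemma 3.3. (exit)**
Consider the context $\{u,v,w(\{4\},\mathcal F)\}$ and an allowed point $\sigma$ with $\sigma_1=0$. Then $M[\sigma]$ and $s$ both have extent $\{u,v\}$, and the following hold.

1. If allowed edges lead from $\sigma$ to a point $\tau$ with $\tau_1=1$, then $M[\sigma]$ is linked to $s$.
2. Every walk from $M[\sigma]$ to a formula with fewer elements begins with $M[Q_0],\dots,M[Q_t]$, where all $Q_j$ are allowed and $Q_t$ contains a point with first coordinate 1.

**Proof:**
By Lemmas 3.1 and 3.2, $M[Q]$ has extent $\{u,v\}$ whenever $Q$ is allowed and contains a point with first coordinate 0.

The word $s$ is a prefix of $u$ and $v$. An occurrence of it in the negative would lie in one block. In a block, only the initial run can contain $aaaa$. Since gap 4 is filled in every block, such a run is followed by $bb$, $baa$ or $babb$, and never by $baba$. So $s$ has extent $\{u,v\}$.

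(1) We may assume that $\tau$ is the first point of the path with first coordinate 1. The vertices and edges before it give a walk. The motif $M[\tau]$ covers $u$ and $v$ and is more specific than the motif of the last edge, so it is a representant. Its gap 4 is $\mathtt x(0,0)$, hence $M[\tau]\sqsubseteq s$.

(2) Let $Q$ be allowed, with first coordinate fixed to 0, and let $f$ be a representant comparable with $M[Q]$. If $f$ is more general, it covers $v$ and $W(\{4\})$, and Lemma 3.2 applies. If it is more specific, Corollary 3.1 applies. As $f$ covers $u$, in both cases $f=M[Q']$ with $Q'$ allowed. All these motifs have $|v|$ elements, and the claim follows by induction along the walk. □

**Theorem 3.3. (cost of shortening)**
Let $g\ge1$, and consider $\mathrm{Seq}_g$ on contexts of three binary sequences.

1. For each $n\ge1$ there is such a context, of total length $O(n^3)$, with a representant $f$ of $4n+8$ elements that is linked to one of 8 elements. Every walk from $f$ to a formula with fewer elements than $f$ has at least $2^n$ leaps.
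2. Linking and Shortening are PSPACE-complete. It is PSPACE-hard to distinguish the case where $f$ is linked to $s$ from the case where $f$ is linked to no shorter formula.

In both statements, $f$ can be taken to be an lgg of the two positive sequences.

**Proof:**
(1) Apply Lemma 3.3 with $\mathcal F_n$ and $\sigma=00\cdots0$. The nearest allowed subcube containing a point with first coordinate 1 is the middle edge of $G_n$. Reaching it takes $2^n-1$ leaps, and at least one more is needed.

(2) Take $\varphi$ and $\sigma$ from Theorem 2.1, with no tautological clause. For each clause, put in $\mathcal F$ the set of all $4i+\beta$ such that the clause has a literal on variable $i$ falsified by the value $\beta$. A subcube is then allowed iff all its points are solutions. The context has polynomial size.

If a solution with first coordinate 1 is reachable, Lemma 3.3(1) links $M[\sigma]$ to $s$. Conversely, suppose that $M[\sigma]$ is linked to a shorter formula. The subcubes given by Lemma 3.3(2) are connected sets of solutions, and consecutive ones are nested. So such a solution is reachable from $\sigma$. Membership in PSPACE is part of Theorem 2.2. □

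These lower bounds use only two properties of subsumption. It contains the relation of Definition 2.1, and $f\sqsubseteq f'$ implies that $f'$ covers every sequence covered by $f$. They therefore also hold for the complete, semantic subsumption.

The lower bounds of Theorem 3.3 also hold for the protein motifs of [6], whose elements are a letter and an integer interval, when there is no taxonomy on letters. Give every sequence element the value 1. Erasing intervals then maps walks to walks, and attaching the interval $[1,1]$ maps them back.

## 4. Plain Subsequences

In $\mathrm{Sub}$, the subsequences of a word $d$ are recognized by a deterministic automaton with $|d|+2$ states [2]. For a fixed number of objects, breadth-first search in the product of these automata finds a shortest representant in polynomial time. The method of Section 3 is not available here, because a subsequence can cross any separator.

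In this section the two positives $u,v$ are permutations of one alphabet. Two letters are *compatible* if they occur in the same order in both. A common subsequence is identified with its set of letters, which are pairwise compatible, and is called a *chain*. Leaps join nested chains. A chain containing a representant is a representant. Hence **two representants whose union is a chain are linked**.

### 4.1. Exponential Distance with Three Sequences

We surround a context with two switches. The first can be changed only at one end of the old intent. The second can be changed only at the other end, and only after the first. A walk must then cross the old intent three times.

**Theorem 4.1. (three sequences)**
For every $d\ge0$ there are two permutations $u,v$ of $9d+3$ letters, and a word $w$ of length at most $46d$, with the following property. In the logic $\mathrm{Sub}$ and the context $\{u,v,w\}$, two one-letter formulas with extent $\{u,v\}$ are linked, and their distance is at least $3^d$.

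**Proof:**
We proceed by induction on $d$. Let $\Lambda_d$ be the set of letters introduced at stage $d$, with $\Lambda_{-1}=\emptyset$. Let $A$ be the restriction of $u$ to $\Lambda_d\cup\Lambda_{d-1}$. We maintain two letters $\ell,r\in\Lambda_d$ and four invariants.

- **(I1)** $\ell$ and $r$ do not occur in $w$, and are compatible only with letters of $\Lambda_d$.
- **(I2)** Every letter after $\ell$ in $v$ is compatible with $\ell$. Every letter after $r$ in $u$ is compatible with $r$.
- **(I3)** Every chain is a subsequence of both $Aw$ and $wA$.
- **(I4)** The representants $\ell$ and $r$ are linked. Every walk from a representant containing $\ell$ to one containing $r$ has at least $3^d$ leaps.

For $d=0$, take $u=\ell rz$, $v=r\ell z$ and $w$ empty. The walk is $\ell,\ \ell z,\ z,\ rz,\ r$, and no chain contains both $\ell$ and $r$.

*The construction.* Introduce nine letters $x,x',y,y',\lambda,\ell_1,r_1,\ell',r'$. Let $\bar u$ be $u$ with $r$ replaced by $r_1r$. Let $\bar v$ be $v$ with $\ell$ replaced by $\lambda\ell_1\ell$. Let $A^-$ be $A$ without $r$. Define
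$$\begin{aligned}
u'&=x\ \ell_1\ \ell'\ x'\ \lambda\ \ \bar u\ \ y\ r'\ y',\\
v'&=x'\ r_1\ r'\ x\ \ \bar v\ \ y'\ \ell'\ y,\\
w'&=\ell_1\,\lambda\,r_1\ \ A^-\ \ x\,\lambda\,x'\ \ w\ \ y\,y'\ \ \ell_1\,r_1\ \ A .
\end{aligned}$$
The new distinguished letters are $\ell'$ and $r'$. Since $|A|\le18$, we have $|w'|\le|w|+46$.

Compatibility between old letters is unchanged. The letters $x,x',y,y'$ are compatible with all old letters. Among these four, only the pairs $x,x'$ and $y,y'$ are incompatible. Table 1, read off from $u'$ and $v'$, covers the other new letters. It gives (I1) and (I2) at the new stage.

| letter | compatible letters before it | compatible letters after it |
|---|---|---|
| $\lambda$ | $x,\ x'$ | $\ell$, the old letters after $\ell$ in $v$, $y,\ y'$ |
| $\ell_1$ | $x$ | $\ell$, the old letters after $\ell$ in $v$, $y,\ y',\ \ell'$ |
| $r_1$ | $x'$ | $r$, the old letters after $r$ in $u$, $y,\ y',\ r'$ |
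| $\ell'$ | $x,\ \ell_1$ | $y$ |
| $r'$ | $x',\ r_1$ | $y'$ |

Table 1. Compatibilities of five of the new letters.

*Chains that cover $w'$.* Write $\varepsilon$ for the empty word. A chain without $\ell'$ and $r'$ has the form $f=XKcY$, where $c$ is an old chain and
$$X\in\{\varepsilon,x,x'\},\qquad K\in\{\varepsilon,\lambda,\ell_1,r_1\},\qquad Y\in\{\varepsilon,y,y'\}.$$
By (I2), $c\cup\{\ell\}$ is an old chain if $K\in\{\lambda,\ell_1\}$, and $c\cup\{r\}$ is one if $K=r_1$. So by (I1), $K\ne\varepsilon$ implies $c\subseteq\Lambda_d$, and hence $c\preceq A$.

We have $f\preceq w'$ in each of the following cases.

- **(C1)** $K=\varepsilon$ and $c\preceq w$. Use the factor $x\lambda x'\,w\,yy'$.
- **(C2)** $X=\varepsilon$ and $r\notin c$. Place $K$ in the prefix $\ell_1\lambda r_1$. Place $c$ in $A^-$ and $w$ by (I3), and $Y$ in $yy'$.
- **(C3)** $Y=\varepsilon$ and $XK\ne x'\lambda$. If $K\in\{\varepsilon,\lambda\}$, place $XK$ in $x\lambda x'$, and place $c$ in $w$ and $A$ by (I3). Otherwise place $X$ in $x\lambda x'$, and $Kc$ in the suffix $\ell_1r_1A$.

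*Invariant (I3).* Let $A'$ be the restriction of $u'$ to $\Lambda_{d+1}\cup\Lambda_d$. A chain containing one of $\lambda,\ell_1,r_1,\ell',r',r$ uses only letters of $A'$, so it is a subsequence of $A'$. Any other chain is $XcY$ with $r\notin c$. Then $cY\preceq w'$ by (C2), and $Xc\preceq w'$ by (C3). Hence the chain is a subsequence of both $A'w'$ and $w'A'$.

*The lower bound in (I4).* Define the *core* of a chain by erasing $x,x',y,y'$, replacing $\lambda,\ell_1,\ell'$ by $\ell$, and replacing $r_1,r'$ by $r$. The resulting set is an old chain, and taking cores preserves inclusion. The core of a representant is an old representant. This follows from (I1) if the core contains $\ell$ or $r$, and from (C1) otherwise. So the cores of a walk form an old walk.

Let $f_0,\dots,f_T$ be a walk with $\ell'\in f_0$ and $r'\in f_T$. No letter of $\{y,\ell'\}$ is compatible with a letter of $\{y',r'\}$, and consecutive chains are nested. Hence some $f_t$ contains none of these four letters. By (C3), $f_t$ contains $x'$ and $\lambda$.

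Apply the same argument to $f_0,\dots,f_t$, with the sets $\{x,\ell'\}$ and $\{x',r'\}$. Some $f_j$ with $j<t$ contains none of these four letters. By (C2), $f_j$ contains $r$.

The cores at times $0,j,t,T$ thus contain $\ell,r,\ell,r$ respectively. By the old (I4), $T\ge3\cdot3^d$.

*The walk in (I4).* Let $X,Y\ne\varepsilon$. Each occurs once in $w'$, and between them there are only the word $w$ and letters among $\lambda,x',y$. So $XcY$ is a representant for every old representant $c$, and so are $x\ell_1y$ and $x'r_1y'$. The chains $ry$ and $x'\lambda$ are representants too, because $w'$ has no $y$ after an $r$, and no $\lambda$ after $x'$. Now consider
$$\ell',\quad x\ell_1y,\quad x\ell y\leadsto xry,\quad ry,\quad x'ry\leadsto x'\ell y,\quad x'\lambda,\quad x'\ell y'\leadsto x'ry',\quad x'r_1y',\quad r'.$$
Each arrow is an old walk between $\ell$ and $r$, with $X$ and $Y$ held fixed. At each comma, the union of the two neighbours is a chain. So $\ell'$ and $r'$ are linked. □

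Here the distance is exponential in the length of the whole context, negative included. By Theorem 2.2, the exponent is optimal up to a constant factor, and the number of objects is minimal.

### 4.2. PSPACE-Completeness with Four Sequences

A second negative sequence lets a walk choose among many tests, while ensuring that at least one test is passed at all times. Let $U,V$ be permutations of an alphabet, and let $t_1,\dots,t_K$ be words over it, with $K\ge2$. A chain $c$ of $U,V$ *passes* the test $t_k$ if $c\not\preceq t_k$.

Take new letters $p_1,\dots,p_K$ and $q_0,\dots,q_K$. Let $P_1$ list the $p$'s, and $E_1$ the $q$'s, in the index order $0,2,1,4,3,6,5,\dots$. Let $P_2$ and $E_2$ list them in the order $\dots,4,5,2,3,0,1$. Absent indices are skipped. Two indices appear in the same relative order in both lists iff they are consecutive integers. The positives are
$$u=P_1\,U\,E_1,\qquad v=P_2\,V\,E_2 .$$
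Write $[\,\cdot\,]$ for a chain listed in the order of $u$, omitting $p_0$ and $p_{K+1}$. The negatives are
$$w_1=\prod_{k=1,\dots,K}[p_{k-1},p_k]\ t_k\ [q_{k-1},q_k],\qquad
w_2=\prod_{k=K,\dots,1}[p_k,p_{k+1}]\ t_k\ [q_{k-1},q_k].$$
The term of index $k$ in either product is called *block $k$*. The *memory* of a chain is its restriction to the letters of $U$. Finally, let $R_k(c)=\{p_k\}\cup c\cup\{q_{k-1},q_k\}$.

**Lemma 4.1. (choice of a test)**
For the extent $\{u,v\}$ in the context $\{u,v,w_1,w_2\}$:

1. The memory of every representant passes some test.
2. If $c$ passes $t_k$, then $R_k(c)$ is a representant.
3. If $c$ passes $t_k$ and $t_{k+1}$, then $R_k(c)$ and $R_{k+1}(c)$ are linked.

**Proof:**
(1) Every chain has the form $PcE$, where $P\subseteq\{p_k,p_{k+1}\}$ for some $1\le k<K$, and $E\subseteq\{q_{j-1},q_j\}$ for some $1\le j\le K$. Suppose that $c$ passes no test. If $j\ge k+1$, place $Pc$ in block $k+1$ of $w_1$, and $E$ at the end of block $j$. If $j\le k$, place $Pc$ in block $k$ of $w_2$, and $E$ at the end of block $j$. Either way, the chain covers a negative.

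(2) In $w_1$, the first $p_k$ and the last $q_{k-1}$ are both in block $k$. In $w_2$, the same holds for the first $p_k$ and the last $q_k$. So if $c$ passes $t_k$, then
$$p_k\,c\,q_{k-1}\not\preceq w_1\qquad\text{and}\qquad p_k\,c\,q_k\not\preceq w_2 .$$

(3) The chain $\{p_k,p_{k+1}\}\cup c\cup\{q_k\}$ contains $p_{k+1}cq_k\not\preceq w_1$ and $p_kcq_k\not\preceq w_2$, so it is a representant. Its union with $R_k(c)$ is a chain, and so is its union with $R_{k+1}(c)$. □

**Theorem 4.2. (four sequences)**
In $\mathrm{Sub}$ over an unbounded alphabet, Linking and Shortening are PSPACE-complete for two positive and two negative sequences. Given a representant that is an lgg of the positives and has $6n+4$ letters, it is PSPACE-hard to distinguish two cases: it is linked to a given representant of 4 letters, or every formula linked to it has at least $5(n-1)$ letters.

**Proof:**
Take $\varphi$ and $\sigma$ from Theorem 2.1, with $n\ge2$. For each variable $i$ and value $\beta$, let $L_{i,\beta}$ be a word of six fresh letters. Put
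$$U=\prod_{i=1}^n L_{i,0}L_{i,1},\qquad V=\prod_{i=1}^n L_{i,1}L_{i,0}.$$
A chain $c$ of $U,V$ meets at most one of $L_{i,0},L_{i,1}$ for each $i$. It defines a subcube $Q(c)$, in which coordinate $i$ is $\beta$ if $c$ meets $L_{i,\beta}$, and is free if $c$ meets neither word. Nested chains define nested subcubes. For an assignment $\tau$, let $c_\tau=\prod_iL_{i,\tau_i}$.

*Rules.* The *neighbours* of a variable are the other variables sharing a clause with it. A *rule* $(j,\rho)$ is a variable $j$ with an assignment $\rho$ to its neighbours that satisfies every clause containing $j$, whatever the value of $j$. Flipping $j$ in a solution gives a solution iff that solution agrees with a rule for $j$. There are at most $16n$ rules. We may assume that there is at least one, as otherwise the answer is trivially negative.

*Tests.* Consider a rule $(j,\rho)$, where $j$ has $e\le4$ neighbours. Mark $e$ letters in each of $L_{j,0}$ and $L_{j,1}$. Mark all six letters of $L_{i,\rho_i}$ for each neighbour $i$, and five letters in every remaining word. Let $\theta=5(n-1)+e$.

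Let $U^-$ be $U$ without its marked letters, and let $Z$ list the marked letters in the reverse of their order in $U$. The test of the rule is $(U^-Z)^{\theta-1}U^-$. A chain can use at most one letter from each copy of $Z$, and any stretch of its unmarked letters fits in $U^-$. So it passes the test iff it has at least $\theta$ marked letters. Counting gives three facts.

- **(T1)** Every $c_\tau$ passes.
- **(T2)** If $\tau$ agrees with $\rho$, then $c_\tau$ without $L_{j,\tau_j}$ passes.
- **(T3)** If $c$ passes, then $Q(c)$ is a point, or an edge in direction $j$ that agrees with $\rho$.

For (T3), a free coordinate $i\ne j$ leaves at most $5(n-2)+2e<\theta$ marked letters. If $j$ is free, reaching $\theta$ requires six marked letters from every neighbour.

Let $t_1,\dots,t_{K-1}$ be the tests of the rules. Fix a letter $z$ of $L_{1,1}$, and let $t_K$ be $U$ without $z$. Thus $c$ passes $t_K$ iff $z\in c$. Build the context of Lemma 4.1, which has polynomial size. The starting representant is $f=R_1(c_\sigma)\cup\{p_2\}$. It is a maximal chain, hence an lgg, and has $6n+4$ letters. The target is the representant $R_K(\{z\})$, which has 4 letters.

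*Positive instances.* By (T1) and Lemma 4.1, the formulas $R_k(c_\tau)$ with $k<K$ are linked to each other, for every $\tau$. Suppose that $\tau$ and $\tau'$ are adjacent solutions, and let $t_k$ be the test of the corresponding rule. By (T2),
$$R_k(c_\tau),\quad R_k(c_\tau\cap c_{\tau'}),\quad R_k(c_{\tau'})$$
is a walk. So if a solution $\tau$ with $\tau_1=1$ is reachable, $f$ is linked to $R_{K-1}(c_\tau)$. Since $z\in c_\tau$, it is also linked to $R_K(c_\tau)$, which contains the target.

*Negative instances.* Let $C$ be the set of solutions reachable from $\sigma$, and suppose they all have first coordinate 0. We claim that along any walk from $f$, the memory $c$ passes the test of some rule and satisfies $Q(c)\subseteq C$. This holds at the start.

Let $c'$ be the next memory. The chain $c$ meets $L_{1,0}$, and $c\cup c'$ is a chain, so $z\notin c'$. By Lemma 4.1(1), $c'$ passes the test of a rule. By (T3), $Q(c')$ is a point or an edge permitted by that rule. It meets $Q(c)\subseteq C$, so it lies in $C$. This proves the claim.

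Every formula linked to $f$ therefore has at least $5(n-1)>4$ letters. Membership in PSPACE is part of Theorem 2.2. □

Unless P = PSPACE, staying inside the intent thus turns a polynomial-time task into an intractable one.

## 5. Discussion

Our results contradict no theorem of [6]. They concern the informal reading of convexity given there, and they are worst-case statements that say nothing about how often post-processing succeeds on real proteins. They also apply to motifs, which are the features generated in those experiments, and not to the Boolean closure of the logic. With conjunction, any two representants $f,f'$ are linked through $f\wedge f'$, although this leap requires knowing $f'$ already.

Three questions remain open. The first is the complexity of Linking in $\mathrm{Sub}$ with exactly three objects: Theorem 4.1 excludes short walks but proves no hardness. The second is whether the results of Section 4 hold over a fixed alphabet. The third is whether the negative sequence of Theorem 3.2 can be given linear length. As it stands, that bound is tight in the length of the positives, and is $2^{\Omega(L^{1/3})}$ in the total length $L$.

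## 6. Conclusion

For sequence motifs, the convexity of intents cannot be strengthened to connectedness or to polynomial diameter. With flexible gaps, three binary sequences realize every non-empty convex subset of a finite Boolean lattice, and make post-processing inside an intent PSPACE-complete. With plain subsequences over an unbounded alphabet, exponential distances appear with three sequences and PSPACE-completeness with four. Unless P = PSPACE, an efficient post-processing step with worst-case guarantees must therefore restrict the logic or the data, or be allowed to leave the intent.

## References

[1] Aoike, Y., Kiyomi, M., Kobayashi, Y., Otachi, Y.: Finding a Reconfiguration Sequence between Longest Increasing Subsequences, arXiv:2310.01066, 2023.

[2] Baeza-Yates, R. A.: Searching Subsequences, *Theoretical Computer Science*, **78**(2), 1991, 363–376.

[3] Buzzega, G., Conte, A., Kobayashi, Y., Kurita, K., Punzi, G.: The Complexity of Maximal Common Subsequence Enumeration, *Proc. ACM on Management of Data*, **3**(2), 2025, Article 115.

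[4] Cardinal, J., Demaine, E. D., Eppstein, D., Hearn, R. A., Winslow, A.: Reconfiguration of Satisfying Assignments and Subset Sums: Easy to Find, Hard to Connect, *Theoretical Computer Science*, **806**, 2020, 332–343.

[5] Day, J. D., Kosche, M., Manea, F., Schmid, M. L.: Subsequences With Gap Constraints: Complexity Bounds for Matching and Analysis Problems, arXiv:2206.13896, 2022.

[6] Ferré, S., King, R. D.: A Dichotomic Search Algorithm for Mining and Learning in Domain-Specific Logics, *Fundamenta Informaticae*, **66**(1–2), 2005, 1–32.

[7] Gopalan, P., Kolaitis, P. G., Maneva, E., Papadimitriou, C. H.: The Connectivity of Boolean Satisfiability: Computational and Structural Dichotomies, *SIAM Journal on Computing*, **38**(6), 2009, 2330–2355.

[8] Gunter, C. A., Ngair, T.-H., Subramanian, D.: The Common Order-Theoretic Structure of Version Spaces and ATMSs, *Artificial Intelligence*, **95**(2), 1997, 357–407.

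[9] Haussler, D.: Quantifying Inductive Bias: AI Learning Algorithms and Valiant's Learning Framework, *Artificial Intelligence*, **36**(2), 1988, 177–221.

[10] Hearn, R. A., Demaine, E. D.: PSPACE-Completeness of Sliding-Block Puzzles and Other Problems through the Nondeterministic Constraint Logic Model of Computation, *Theoretical Computer Science*, **343**(1–2), 2005, 72–96. Theorem numbering as in arXiv:cs/0205005.

[11] Hirsh, H., Mishra, N., Pitt, L.: Version Spaces and the Consistency Problem, *Artificial Intelligence*, **156**(2), 2004, 115–138.

[12] Kamiński, M., Medvedev, P., Milanič, M.: Shortest Paths between Shortest Paths and Independent Sets, arXiv:1008.4563, 2010.

[13] Mitchell, T. M.: Generalization as Search, *Artificial Intelligence*, **18**(2), 1982, 203–226.

[14] Savitch, W. J.: Relationships between Nondeterministic and Deterministic Tape Complexities, *Journal of Computer and System Sciences*, **4**(2), 1970, 177–192.

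[15] *The Space of Fitting Queries for Temporal Data Examples*, arXiv:2612.18254, 2026.
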